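\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\def\mb{\mathbf}

\begin{document}
\title{The price of memory in localization via\\ virtual convex hulls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine what a mobile network loses, in the worst case, by triangulating with \emph{remembered} neighbors. In the virtual convex hull algorithm of Safavi and Khan, an agent updates with estimates stored at earlier contacts, which may be arbitrarily old. The existing analysis replaces these by current estimates and relates convergence to \emph{slices}, the intervals in which anchor information appears to reach every agent.

We analyze the stored estimates themselves, for $N\geq5$ agents, no noise, self-weights at least $\beta$, and all other weights in an update bounded away from zero. Measuring length by the number of updates, we show that the critical mean length of the first $n$ slices is $\ln n/(\kappa\ln(1/\beta))$, up to an additive $O(\ln\ln n)$. Here $\kappa=1$ for current estimates, $\kappa=N$ under the original rule of deleting only the estimates just used, and $\kappa=2$ if an agent clears its memory after each update. We also find the exact number of consecutive short slices that, recurring infinitely often, guarantees convergence: $1$, $\binom N2-4$, and $N-2$, respectively. The positive results need no bound on the delays. The matching counterexamples are planar motions with one fixed anchor, and they show that the published slice condition is not sufficient for the algorithm with stored estimates.
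\end{abstract}

\section{Introduction}\label{sec1}
Distributed localization asks the nodes of a network to find their positions from local measurements and from a few anchors, whose positions are known. Barycentric coordinates turn this task into a linear iteration, provided that each agent lies in a triangle of its neighbors~\cite{diloc}. In mobile networks, such algorithms are of two kinds. In the first, an agent waits until three neighbors surround it at the same instant~\cite{opp,survey}. In the second, introduced by Safavi and Khan~\cite{vch}, it meets other nodes one at a time and stores their estimates. It updates once it lies in a \emph{virtual convex hull}, a triangle whose vertices are places where those nodes used to be.

Both kinds have been analyzed as a Linear Time-Varying (LTV) system whose matrices are grouped into slices~\cite{ltv}. The system is stable if infinitely many slices have bounded, or slowly growing, lengths. For virtual hulls, however, this system is not the true error dynamics. A node may improve its estimate after a contact, and the stored copy does not improve with it. A slice can therefore be completed although the information that it accounts for has not arrived.

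Delayed averaging has an extensive literature. With bounded delays and bounded intercommunication intervals, convergence and its rate are well understood~\cite{bt,bhot,no}. Slowly growing intercommunication intervals are treated in~\cite{lorenz,ops}. Unbounded delays are tolerated by a fixed max-norm contraction~\cite[Ch.~6]{bt}, and by a fixed nonexpansive map with step sizes adapted to the delays~\cite{hy}, but they can destroy agreement in general~\cite[Ch.~7]{bt}. These results do not cover virtual hulls, where the neighbors and weights change at every update, the slices may grow, and the delays are arbitrary. What limits the damage is a rule that~\cite[Sec.~IV-A]{vch} adopts for convenience: a stored estimate is deleted once it is used.

In this paper, we ask \emph{how much shorter the slices must be when the hull is virtual, and how the answer depends on what an agent forgets}. We consider $N\geq5$ agents without noise and with update weights bounded below, and we compare three regimes. In \emph{Fresh}, every estimate is current when it is used. In \emph{Keep}, the rule of~\cite{vch}, an agent deletes the three estimates that it has used and keeps the others. In \emph{Clear}, it deletes all of them.

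\begin{table}[!h]
\centering
\caption{The constants of the three regimes}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccc}
 & Fresh & Clear & Keep\\ \hline
$\kappa$ & $1$ & $2$ & $N$\\
$R$ & $0$ & $N-3$ & $\binom N2-5$
\end{tabular}
\end{table}

The main contribution consists of the last two columns of Table~\ref{tab}; the first reflects the theory of~\cite{ltv} and is included for comparison. To guarantee convergence for every motion, the mean slice length must be smaller than in the delay-free theory by the asymptotic factor $\kappa$, and this factor is exact (Theorem~\ref{thm1}). Moreover, infinitely many runs of $R+1$ consecutive slices of bounded length guarantee convergence, while runs of $R$ do not (Theorem~\ref{thm2}). In particular, \cite[Theorem~2]{vch} fails when read as a statement about the algorithm with stored estimates. Our results replace it, and show that clearing the memory makes the factor independent of the network size.

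The paper is organized as follows. Section~\ref{sec2} derives the error dynamics. Section~\ref{sec3} quantifies the flow of information through stored estimates, and Section~\ref{sec4} constructs the worst-case motions. Section~\ref{sec5} contains the convergence theorems, and Section~\ref{sec6} concludes.

\section{Preliminaries and Problem formulation}\label{sec2}
Consider agents $1,\ldots,N$, with $N\geq5$, and one or more anchors in $\mathbb R^2$. Node $i$ has true location $\mb x^{i*}_k$, estimate $\mb x^i_k$, and error $\mb e^i_k=\mb x^{i*}_k-\mb x^i_k$. An agent adds its motion vector, $\widetilde{\mb x}^i_{k+1}$, to its estimate, so motion alone does not change its error. An \emph{execution} is a sequence of events, occurring one at a time, of the following two types.

In a \emph{contact} between two nodes, each agent involved stores a \emph{record} of the other node, replacing any earlier record of that node. A record of node $j$ made at time $k_j$ contains $\mb x^j_{k_j}$. Its holder tracks its own position relative to the \emph{location}, $\mb x^{j*}_{k_j}$, of the record, as in~\cite[Sec.~III]{vch}. We call $j$ the \emph{source} and $\|\mb e^j_{k_j}\|$ the \emph{value} of the record.

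In an \emph{update}, agent $i$ uses its records of a set $\Theta$ of three other nodes, whose locations surround it, and sets
\[
\mb x^i_{k+1}=\alpha_k\mb x^i_k+(1-\alpha_k)\sum_{j\in\Theta}a^{ij}_k\mb x^j_{k_j}+\widetilde{\mb x}^i_{k+1}.
\]
The barycentric coordinates, $a^{ij}_k$, sum to one and satisfy $\mb x^{i*}_k=\sum_j a^{ij}_k\mb x^{j*}_{k_j}$. Hence
\begin{equation}\label{err}
\mb e^i_{k+1}=\alpha_k\mb e^i_k+(1-\alpha_k)\sum_{j\in\Theta}a^{ij}_k\mb e^j_{k_j}.
\end{equation}
The system $\mb e_{k+1}=\mb P_k\mb e_k$ studied in~\cite{vch} is Eq.~\eqref{err} with every $k_j$ replaced by $k$. Slices are defined through these matrices, and have the following combinatorial description.

\begin{definition}
At the start of an interval of events, declare only the anchors \emph{informed}. An agent becomes informed at its first update in the interval that uses a record, of any age, of an already informed node. This is its \emph{informing update}. The interval is a \emph{slice} if every agent becomes informed. Its \emph{length} is its number of updates.
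\end{definition}

Equivalently, the product of the $\mb P_k$'s over the interval has all row sums below one. We do not count identity matrices in the length; our sufficient conditions hold all the more if they are counted. Our assumptions are as follows.

{\bf A0:} There is no noise, the anchors have zero error, and the memories are initially empty.

{\bf A1:} In every update, $\alpha_k\geq\beta$ and $(1-\alpha_k)a_k^{ij}\geq\alpha$ for all $j\in\Theta$, where $\alpha,\beta>0$ and $\beta+3\alpha\leq1$.

{\bf A2:} A record is deleted when it is used.

{\bf A3:} The execution is partitioned into infinitely many finite slices, of lengths $\ell_1,\ell_2,\ldots$.

Assumption {\bf A1} combines the bounds of~\cite{vch} on the self-weight, the anchor contribution, and the agent contribution. Any partition is allowed in {\bf A3}. In our counterexamples, the first update of each slice, and no other, uses an anchor, so the partition is the one used in~\cite{vch}.

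In the regime \emph{Keep}, an update deletes only the three records used. In \emph{Clear}, it deletes all records of the updating agent. A Keep execution is \emph{Fresh} if no source updates between the creation and the use of a record. The constants $\kappa$ and $R$ are those of Table~\ref{tab}. We write $E=\max_i\|\mb e^i\|$ for the largest current error, and say that an execution \emph{converges} if $E\to0$. \emph{The problem is to find the conditions on the $\ell_n$'s that force convergence in each regime.}

{\bf Challenges and our approach:} Old records do harm in two ways. They can increase $E$, and they can complete a slice without carrying any anchor information. We first show that the total increase of $E$ is finite. We then fix an error threshold and count the records above it whose sources have moved below it. Each slice that fails to bring all agents below the threshold normally spends one such record. The supply is replenished only when an agent's error rises above the threshold again, and the self-weight limits how many thresholds one update can cross.

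\section{Information Flow through Stored Estimates}\label{sec3}
In this section, we assume {\bf A0--A3} and any one of the three regimes. The \emph{excess} of an update is $g=\max\{0,v-E\}$, where $v$ is the largest value among the records used and $E$ is taken just before the update.

\begin{lem}\label{lem1}
The excesses of all updates sum to at most $(2/\beta)^{N^2}E_0$, where $E_0$ is the initial value of $E$. Consequently, $E$ has finite total variation and tends to a limit.
\end{lem}

The proof is given in Appendix~\ref{app1}. A \emph{window} is a run of consecutive slices. For a window with $s$ slices and $L$ updates, define its \emph{gain}, $\delta$, as the largest of $0$ and those of the following numbers that apply:
\begin{align}
\big(\alpha^{Ns}\beta^{\kappa L}\big)^{1/(s-N^2)},&\qquad\text{if } s>N^2,\label{gain1}\\
(\alpha\beta)^L,&\qquad\text{if } s>R.\label{gain2}
\end{align}

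\begin{lem}\label{lem2}
Let $H$ be the maximum of the values taken by $E$ during a window, including its start, and of the values of the records used in it. Then $E\leq(1-\delta)H$ at the end of some slice of the window.
\end{lem}

The proof is given in Appendix~\ref{app2}. The two lemmas combine as follows.

\begin{lem}\label{lem3}
If an execution does not converge, there is a finite constant that bounds the sum of the gains over every family of disjoint windows.
\end{lem}
\begin{proof}
By Lemma~\ref{lem1}, $E\to E_\infty>0$. For a window, let $v$ be the variation of $E$ in it plus the sum of its excesses. Then $H\leq\min E+v$, where the minimum is over the window, so Lemma~\ref{lem2} gives $\delta H\leq v$. The sum of the $v$'s over disjoint windows is bounded, uniformly in the family, by Lemma~\ref{lem1}. There is an $n_0$ such that $H\geq E_\infty/2$ for every window starting after slice $n_0$. At most $n_0$ windows of the family start earlier, and each has $\delta\leq1$.
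\end{proof}

\section{A Geometric Approach towards Worst-Case Motion}\label{sec4}
We next show that the plane places no restriction on the order of contacts and updates. We then describe the schedules from which the counterexamples are assembled.

\subsection{Realizing a schedule}
Call a nondegenerate triangle of records \emph{admissible} for its holder if the holder's barycentric coordinates satisfy {\bf A1} with $\alpha_k=\beta$.

\begin{lem}\label{lem4}
Prescribe any sequence of contacts and updates, with one anchor, in which each update uses records that are available under Keep, or under Clear. For every communication radius $r>0$, there are a bounded planar region, a fixed anchor location, and a motion of the agents with the following property.

Suppose that, at every time step, nodes within distance $r$ make contact, and then every agent with an admissible triangle updates with $\alpha_k=\beta$. Then exactly the prescribed updates and agent-to-agent contacts occur, one per step. In each update, the admissible triangle is unique and the barycentric coordinates all equal $1/3$.
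\end{lem}

The proof is given in Appendix~\ref{app3}. As in the motion model of~\cite[Sec.~II]{vch}, no speed limit is imposed. We call the resulting executions \emph{planar}.

\subsection{Building blocks}\label{blocks}
Give all agents the same unit vector as initial error. Every error is then a multiple of this vector by a number in $[0,1]$, with which we identify it. An agent updates \emph{freshly} from three nodes if it contacts them and immediately uses those records. By Eq.~\eqref{err}, after $w$ successive updates with self-weight $\beta$ and records of value at least $G$, an agent has error at least
\begin{equation}\label{wash}
(1-\beta^w)G,
\end{equation}
whatever its error was before.

{\bf Long$(p,w)$, for $1\leq p\leq N-3$.} Suppose that agents $p+1,\ldots,N$ have errors at least $G$. Agent $1$ updates freshly from the anchor and two agents. Each of agents $1,\ldots,p$ then updates freshly $w$ times from agents $N-2,N-1,N$. Finally, each agent other than $1$ updates freshly from agent $1$ and two more agents.

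This is one slice, of length $N+pw$, and it is valid in all three regimes. By Eq.~\eqref{wash}, \emph{all} errors are at least $(1-\beta^w)G$ at its end.

{\bf Short$(p)$, for $1\leq p\leq N-3$.} Suppose that agents $p,\ldots,N$ have errors at least $G$. First, all pairs of nodes make contact. Agent $p$ updates with the anchor and two agents. Every other agent then updates with its records of $p$ and of two agents in $\{p+1,\ldots,N\}$.

This is one slice, of length $N$, valid under Clear and Keep. All its records precede the anchor update, so agents $p+1,\ldots,N$ retain errors at least $G$.

{\bf Relay$(p)$, for $1\leq p\leq N-4$.} Suppose again that agents $p,\ldots,N$ have errors at least $G$. Call $\{p+1,\ldots,N\}$ the \emph{pool}; it has at least four members. Agent $p$ first contacts every pool agent. Then, for each pool agent $j$ in turn, we perform the following slice:
\begin{enumerate}
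\item[(a)] Agent $p$ contacts the anchor and updates with it and two pool agents. In the first two slices, it uses four of its records from the initial contacts. In later slices, it uses fresh records of the first two pool agents, whose turns have passed.
\item[(b)] Agent $j$ updates with its record of $p$ from the initial contact and with fresh records of two other pool agents.
\item[(c)] Every agent other than $p$ and $j$ updates freshly from $j$ and two other pool agents.
\end{enumerate}
The choice in (a) ensures that no record needed in (b) is overwritten. We obtain $N-p$ slices of length $N$, valid under Keep, during which all pool errors remain at least $G$.

\section{Localization with Stored Estimates: Analysis}\label{sec5}
Throughout this section, $N\geq5$, $\alpha$, and $\beta$ are fixed, and all executions satisfy {\bf A0--A3}.

\subsection{The critical slice length}
Let $\bar\ell_n=(\ell_1+\cdots+\ell_n)/n$.

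\begin{thm}\label{thm1}
In each regime, with $\kappa$ as in Table~\ref{tab}:
\begin{enumerate}
\item[(i)] An execution converges if, for infinitely many $n$,
\begin{equation}\label{suff}
\bar\ell_n\leq\frac{\ln n-2\ln\ln n}{\kappa\ln(1/\beta)}.
\end{equation}
\item[(ii)] There is a planar execution that does not converge although, for all large $n$,
\begin{equation}\label{nec}
\bar\ell_n\leq\frac{\ln n+2\ln\ln n}{\kappa\ln(1/\beta)}.
\end{equation}
\end{enumerate}
\end{thm}
\begin{proof}
(i) Take a large $n$ satisfying Eq.~\eqref{suff}, so that $s=\lceil\ln n\rceil\geq2N^2$. The first $n$ slices contain $q=\lfloor n/s\rfloor$ disjoint windows of $s$ slices each, with at most $n\bar\ell_n$ updates in total. Put
\[
\theta=\frac{n}{q(s-N^2)}=1+O\Big(\frac1{\ln n}\Big).
\]
By Eq.~\eqref{gain1} and Jensen's inequality, the gains of these windows sum to at least
\[
q\,\alpha^{2N}\beta^{\kappa\bar\ell_n\theta}\geq q\,\alpha^{2N}\Big(\frac{(\ln n)^2}{n}\Big)^{\theta}\geq c_0\ln n,
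\]
where $c_0>0$ does not depend on $n$. These sums are unbounded, so the execution converges by Lemma~\ref{lem3}.

(ii) Let $w_m$ be the least positive integer such that
\[
\beta^{w_m}\leq\frac{1}{(m+2)(\ln(m+2))^{3/2}}.
\]
We concatenate cycles $m=1,2,\ldots$. Cycle $m$ ends with Long$(1,w_m)$. This is preceded by nothing under Fresh, by Short$(1)$ under Clear, and by Relay$(1)$ under Keep. In each case, a cycle has exactly $\kappa$ slices and $\kappa N+w_m$ updates.

If all errors are at least $G$ at the start of cycle $m$, they are at least $(1-\beta^{w_m})G$ at its end. Since $\sum_m\beta^{w_m}<\infty$, the product $\prod_m(1-\beta^{w_m})$ is positive, and the execution does not converge. The first $n$ slices lie in $\lceil n/\kappa\rceil$ cycles, so
\[
\bar\ell_n\leq N+\frac{\lceil n/\kappa\rceil}{n}\,w_n=\frac{\ln n+\frac32\ln\ln n}{\kappa\ln(1/\beta)}+O(1).
\]
This gives Eq.~\eqref{nec}, and Lemma~\ref{lem4} supplies the motion.
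\end{proof}

In particular, the algorithm of~\cite{vch} does converge, under {\bf A0--A3}, whenever the mean slice length stays bounded, however old the records become.

\subsection{Runs of short slices}
In the delay-free theory, an infinite set of short slices suffices, wherever they occur. With stored estimates, the short slices must come in runs.

\begin{thm}\label{thm2}
In each regime, with $R$ as in Table~\ref{tab}:
\begin{enumerate}
\item[(i)] An execution converges if, for some $B$, it has infinitely many runs of $R+1$ consecutive slices of length at most $B$.
\item[(ii)] Under Clear and under Keep, there is a planar execution that does not converge and has infinitely many runs of $R$ consecutive slices of the least possible length, $N$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Infinitely many of the runs are disjoint. By Eq.~\eqref{gain2}, each has gain at least $(\alpha\beta)^{(R+1)B}$, and Lemma~\ref{lem3} applies.

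(ii) Under Clear, begin cycle $m$ with Short$(1),\ldots,$ Short$(N-3)$. Under Keep, begin it with Relay$(1),\ldots,$ Relay$(N-4)$ and Short$(N-3)$, which together contain
\[
\sum_{p=1}^{N-4}(N-p)+1=\binom N2-5
\]
slices. In both cases, end the cycle with Long$(N-3,m)$. If all errors are at least $G$ at the start, each block provides the hypothesis of the next, and all errors are at least $(1-\beta^m)G$ at the end. We conclude with $\prod_m(1-\beta^m)>0$ and Lemma~\ref{lem4}.
\end{proof}

The short slices in (ii) contain a bounded number of contacts, so they also last a bounded number of time steps. An infinite set of such slices meets the growth condition of~\cite[Theorem~1]{vch}. Along this motion, the product of the $\mb P_k$'s therefore tends to zero, while the actual errors do not.

\subsection{Regularly growing slices}
The preceding examples mix long and short slices. The next theorem shows that the loss under Keep persists when the lengths grow regularly.

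\begin{thm}\label{thm3}
Let $N\geq6$, and let $N<\ell_1\leq\ell_2\leq\cdots$ be integers with $\sum_n\beta^{(N-1)\ell_n}<\infty$. Under Keep, there is a planar execution with these slice lengths that does not converge.
\end{thm}
\begin{proof}
We use the pool $\{3,\ldots,N\}$ and cycles of $N-1$ slices. Agents $1$ and $2$ take the roles $p$ and $p'$, and exchange them after each cycle. Suppose that a cycle starts with all errors, except possibly that of $p'$, at least $G$. Agent $p$ contacts all other agents.

In the first $N-2$ slices, perform steps (a)--(c) of Relay, with (c) restricted to the pool. Complete each slice to its prescribed length by fresh updates of $p'$ from the pool. There is at least one such update, and it informs $p'$.

In the last slice, perform (a). Agent $p'$ then updates with its stored record of $p$ and fresh records of two pool agents, and makes $\ell-N$ further fresh updates from the pool, where $\ell$ is the prescribed length. Finally, each pool agent updates freshly from $p'$ and two other pool agents.

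If the cycle starts with slice $n$, then $p'$ makes $w\geq(N-1)(\ell_n-N)$ updates in it, all with records of value at least $G$. By Eq.~\eqref{wash}, the cycle ends with all errors, except possibly that of $p$, at least $(1-\beta^w)G$. The numbers $\beta^w$ are summable over the cycles, so the execution does not converge. Lemma~\ref{lem4} makes it planar.
\end{proof}

Thus, under Keep with $N\geq6$, consider nondecreasing lengths $\ell_n\sim C\ln n/\ln(1/\beta)$ that exceed $N$. Convergence is guaranteed if $C<1/N$ and can fail if $C>1/(N-1)$. We do not determine the exact constant for this restricted class.

Note that {\bf A2} cannot be dropped. If records could be reused forever, the updates of Short$(1)$ could be repeated without further contacts. Every slice would have length $N$, and agents $2,\ldots,N$ would retain their common initial error.

\section{Conclusions}\label{sec6}
In this paper, we analyze noiseless localization via virtual convex hulls with the estimates that the agents actually store. When the update weights are bounded below, using each record once makes the algorithm tolerate arbitrary delays, at a cost that we compute exactly. Keeping the unused records divides the critical mean slice length by $N$, and allows quadratically many consecutive slices to pass without reducing the largest error. Clearing them reduces the factor to $2$ and the number of such slices to $N-3$. These are worst-case statements for given slice lengths. Under a particular random motion, clearing the memory may also make triangles harder to find, an effect that we have not measured.

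\appendices
\section{Proof of Lemma~\ref{lem1}}\label{app1}
\begin{proof}
We weight the records geometrically by rank; a similar weighting of ordered states appears in~\cite{ht}. For $z\geq0$, let $p(z)\leq N^2$ be the number of stored records of value greater than $z$. With $b=\beta/2$, define
\[
V=E+\int_E^\infty\big(1-b^{p(z)}\big)\,dz.
\]
Then $V\geq0$, initially $V=E_0$, and $V$ is nondecreasing in $E$ and in the function $p$. A contact creates records of value at most $E$, so it does not increase $V$. Neither does an update with zero excess.

Consider an update with excess $g>0$. By Eq.~\eqref{err} and {\bf A1}, the new value of $E$ is at most $z_*=E+(1-\beta)g$. By {\bf A2}, $p(z)$ falls by at least one for $z<E+g$, and increases nowhere. Thus $V$ decreases by at least
\[
\int_{z_*}^{E+g}\big(b^{p(z)-1}-b^{p(z)}\big)\,dz-\int_E^{z_*}b^{p(z)}\,dz,
\]
where $E$ and $p$ are taken before the update. Since $p$ is nonincreasing, this is at least
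\[
g\,b^{p(z_*)}\big(\beta(b^{-1}-1)-(1-\beta)\big)=g\,b^{p(z_*)}\geq g\,b^{N^2}.
\]
Summing over the updates proves the first claim. An update increases $E$ by at most its excess, and $E\geq0$, so the total variation of $E$ is finite.
\end{proof}

\section{Proof of Lemma~\ref{lem2}}\label{app2}
\begin{proof}
We argue one threshold at a time, in the spirit of the cut arguments of~\cite{noot}. Assume $H>0$, since otherwise there is nothing to prove.

\emph{Levels.} Define the \emph{level} of a number $v\in[0,H)$ as $\log_\beta(1-v/H)$, and the level of $v\geq H$ as $\infty$. Nodes and records inherit the levels of their error norms and values. Anchors and their records have level $0$.

Suppose that an update changes an agent's error norm from $v$ to $v'$, using records of values $v_1,v_2,v_3$. These numbers are at most $H$, so Eq.~\eqref{err} and {\bf A1} give
\[
1-\frac{v'}H\geq\beta\Big(1-\frac vH\Big)+\alpha\sum_{j=1}^3\Big(1-\frac{v_j}H\Big).
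\]
With $c=\log_\beta\alpha$, the corresponding levels satisfy
\begin{equation}\label{lev}
\lambda'\leq\lambda+1,\qquad\lambda'\leq\lambda_j+c\quad(j=1,2,3).
\end{equation}
Let $h$ be the minimum, over the slices of the window, of the largest agent level at the end of the slice. It suffices to prove that $\beta^h\geq\delta$.

Fix $y\in(0,h)$. Call a node or record \emph{low} if its level is at most $y$, and \emph{high} otherwise. Some agent is high at the end of each slice. A \emph{relapse} is a change of an agent from low to high, and a \emph{fall} is the reverse change. A used record \emph{leaks} if it is low but the updating agent is high afterwards. By Eq.~\eqref{lev}, a given update is a relapse for a set of $y$'s of measure at most $1$, and has a leak for a set of measure at most $c$.

\emph{Crossings.} In each informing update, designate, independently of $y$, one used record whose source is already informed. Call a slice \emph{ordinary} if it has no relapse and none of its $N$ designated records leaks.

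In an ordinary slice, an agent that is high at the end is high throughout. Hence some informing update leaves its agent high. We call the earliest such update the \emph{crossing} of the slice. The source of its designated record is either an anchor or an agent whose informing update came earlier and left it low. In both cases the source is low at the crossing. The record itself is high, because it does not leak. Therefore, \emph{at a crossing, an agent that is high before and after the update uses a high record of a low agent}.

Let $\rho_y$ be the number of relapses in the window. We claim that the number of ordinary slices is at most
\begin{equation}\label{ord}
N^2+(\kappa-1)\rho_y.
\end{equation}

Under Fresh, a used record has the level of its source, so there is no crossing.

Under Keep, call an unordered pair of agents \emph{live} if both are high, or if one is low and the other is high and holds a high record of it. A contact cannot create a live pair, because a new record of a low agent is low. A deletion cannot create one either. Nor can a fall, because any pair that contains the fallen agent and is live afterwards consisted of two high agents before. A relapse creates at most $N-1$ live pairs, and by {\bf A2} each crossing destroys one. There are thus at most $\binom N2+(N-1)\rho_y$ crossings.

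Under Clear, we show that a fall occurs between any two successive crossings, $\tau<\tau'$. Let $j$ be the agent updating at $\tau'$. If another slice lies between those of $\tau$ and $\tau'$, then $j$ updates in it. If the two slices are adjacent, then $j$ is high throughout the earlier one, since neither has a relapse; its informing update in that slice is then not earlier than $\tau$. In both cases, $j$ clears its memory at or after $\tau$ and before $\tau'$. The designated record at $\tau'$ was therefore made after $\tau$. Its source was high then and is low at $\tau'$, so it has fallen. As the window has at most $N+\rho_y$ falls, it has at most $N+1+\rho_y$ crossings. This proves the bound~\eqref{ord}.

\emph{The gain in Eq.~\eqref{gain1}.} Let $f_y$ be the number of designated records that leak. At most $\rho_y+f_y$ slices are not ordinary, so
\[
s-N^2\leq\kappa\rho_y+f_y,\qquad 0<y<h.
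\]
Integrating over $y$ gives $h(s-N^2)\leq\kappa L+cNs$. For $s>N^2$, this shows that $\beta^h$ is at least the number in Eq.~\eqref{gain1}.

\emph{The gain in Eq.~\eqref{gain2}.} Since $\beta^{(1+c)L}=(\alpha\beta)^L$, it suffices to show that $h>(1+c)L$ implies $s\leq R$. In this case, we can choose $y\in(0,h)$ for which the window has no relapse and no leak at all. Every slice is then ordinary, which is impossible under Fresh. Let $d$ be an agent that is high at the end of the window. It is high throughout and uses only high records. In each slice, its informing update occurs at or after the crossing.

Under Clear, at least $t$ agents are low at the $t$-th crossing: one is low at the first crossing, and a fall separates successive crossings. If $s\geq2$, the three high records used in the informing update of $d$ in slice $s$ were made after crossing $s-1$. At least four agents were thus high at that crossing. Hence $N-(s-1)\geq4$, that is, $s\leq N-3$. This bound also holds when $s=1$.

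Under Keep, the number of high agents never increases, and we distinguish three cases.
\begin{enumerate}
\item At least four agents are high at the end. Then six pairs remain live, and $s\leq\binom N2-6$.
\item At most three agents are high at the start. Let $Q$ be a set of three agents containing them. Each update of $d\in Q$ spends a high record of an agent outside $Q$, and no new such record can be made. Thus $s\leq N-3\leq\binom N2-5$.
\item Some update, $\sigma$, reduces the number of high agents from four to three. It is not a crossing. Let $Q$ be the set of the three remaining high agents, and let $f$ be the number of high records of agents outside $Q$ held by $d$ at that time. As in the second case, at most $f$ crossings follow $\sigma$. Just before $\sigma$, the six pairs of high agents are live, and so are at least $f-1$ further pairs containing $d$. Hence at most $\binom N2-5-f$ crossings precede $\sigma$, and $s\leq\binom N2-5$.
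\end{enumerate}
In all cases $s\leq R$, which completes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem4}}\label{app3}
\begin{proof}
We assign a location to every record of an agent, and then move the agents accordingly.

\emph{Locations.} The records of agents used in one prescribed update form a \emph{group}. It has two members if the update uses the anchor, and three otherwise. A record that is never used forms a group by itself. A group is \emph{pending} from the creation of its first member until its members are deleted or overwritten. Each pending group contains a stored record, so fewer than $N^2$ groups are pending at once. When a group becomes pending, give it a label $g\in\{1,\ldots,N^2\}$ that no other pending group has.

Mark distinct points $\mb c_0,\mb c_1,\ldots,\mb c_{N^2}$ on a circle of diameter $r/2$, and fix the anchor at $\mb c_0$. Let $\Delta>0$ be the least distance from a marked point to the tangent at another marked point. Choose $0<\varepsilon<\min\{\alpha\Delta/2,r/4\}$, and put $\eta=\alpha/4$. A group with label $g$ is placed as follows:
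\begin{itemize}
\item A single record is placed at $\mb c_g$.
\item Three records are placed at the vertices of an equilateral triangle with centroid $\mb c_g$, within distance $\varepsilon$ of $\mb c_g$.
\item Two records are placed at $\mb c_0+\frac\varepsilon2\big(1,\eta^g(1\pm\eta)\big)$.
\end{itemize}
All these locations lie in a disc $D$ of diameter less than $r$.

\emph{Motion.} Give the agents parking places at distance more than $r$ from $D$ and from each other. For a contact between agents $i$ and $j$, agent $i$ moves to the location assigned to the new record of $i$, and $j$ to that assigned to the new record of $j$. For an update, the updating agent moves to the centroid of the prescribed triangle. In each step, all other agents are parked.

Exactly the prescribed contacts between agents occur. Every agent in $D$ also contacts the anchor, so an anchor record is available whenever it is needed, and prescribed anchor contacts require no separate step. The prescribed triangle is admissible at its centroid, because $(1-\beta)/3\geq\alpha$. It remains to exclude all other triangles.

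\emph{Uniqueness.} A parked agent lies outside $D$, and so in no triangle of records. Any other agent is within $\varepsilon$ of a marked point, $\mb c$. All coordinates in an admissible triangle are at least $\alpha$. If one vertex were near a different marked point, the agent would be at distance at least $\alpha\Delta-\varepsilon>\varepsilon$ from the tangent at $\mb c$, which is impossible. All three vertices are therefore near $\mb c$.

Near $\mb c_g$, with $g\geq1$, the only stored records are those of the pending group with label $g$. An agent that comes there for a contact does not hold that group. An agent that comes there for an update finds exactly the prescribed triangle.

Near $\mb c_0$, use coordinates with origin $\mb c_0$ and unit $\varepsilon/2$. A nondegenerate triangle consists of the origin and two records with abscissa $1$ and ordinates $u<u'$. An agent that comes there for a contact has abscissa $1$, so its coordinate for the origin is zero and the triangle is not admissible. An agent that comes for the update with label $g$ stands at $\frac23(1,\eta^g)$. Admissibility then requires
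\[
\eta^g=\mu u'+(1-\mu)u,\qquad\alpha\leq\mu\leq1-\alpha,
\]
and in particular $u<\eta^g<u'$. If $u'$ had a label below $g$, then $\mu u'\geq\alpha(1-\eta)\eta^{g-1}>\eta^g$. Labels above $g$ give ordinates at most $2\eta^{g+1}<\eta^g$. Hence $u'=\eta^g(1+\eta)$. If $u$ had a label above $g$, then
\[
\mu u'+(1-\mu)u\leq\big((1-\alpha)(1+\eta)+2\eta\big)\eta^g<\eta^g.
\]
Hence $u=\eta^g(1-\eta)$, and the triangle is the prescribed one.
\end{proof}

\end{document}
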